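# Arenas Suffice: Certifying Allocator-Independent Bugs in Concurrent Libraries That Compare Addresses

Claude

*Autonomous unpublished manuscript*

## Abstract

An incorrectness logic certifies that a reported bug is real. When a program compares addresses or thread identifiers, however, a failure may be possible under one allocator and impossible under the next. We ask how to certify that a bug occurs under *every* allocator. We extend the language of the Mizzle logic with an order and a finite hash on addresses and identifiers. Our allocators see which thread requests which size, have unbounded memory, and never move or reuse a block. The program may share its process with *bystanders*, which are threads that only allocate. Mizzle's rules, which quantify over each fresh address, are incomplete for such bugs.

We prove that bystanders can force every allocator to behave like an *arena allocator*, in which threads fill private buffers reserved from bump regions. Hence a bug occurs under every allocator exactly when it occurs, without bystanders, under every arena allocator. This yields local allocation rules that are sound and complete for allocator-independent stuckness, memory races, and non-linearizability of address-free traces. We also bound the executions that such a certificate stands for. If it uses at most $n$ requests of size at most $n$, then under any allocator the number of requests needed is at most a tower of exponentials of height $O(n)$. Height $\Omega(n^{1/3})$ is sometimes necessary.

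## 1 Introduction

A bug report is worth little if the maintainer can reply that the failure cannot happen. Incorrectness logics [O'Hearn 2020] rule out this reply, because a derivation guarantees that a failing execution exists. Mizzle [Moine et al. 2026] offers this guarantee for concurrent OCaml programs, together with completeness. In a Mizzle proof the user picks the schedule, while fresh locations and thread identifiers are universally quantified. The quantifier loses nothing, since renaming locations does not affect a program's behavior.

Much concurrent code learns more about addresses. It orders locks by address, breaks ties by thread identifier, or hashes either one to select a stripe. For such code, both obvious allocation rules are unsatisfactory. If the user picks the addresses, the certified failure may be impossible under the maintainer's allocator. If addresses stay universally quantified, they are picked by an adversary who knows the whole program state, which no allocator does.

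We therefore ask: *is there a complete logic, with local rules, for the bugs that occur under every allocator?* We call these bugs *portable*. The difficulty is that an allocator is an arbitrary function of the past requests of all threads, so nothing about it is local. Our answer uses the fact that a library does not own its process. Other threads may allocate too, and we show that they can drive any allocator into a simple normal form. Our contributions are:

- **An arena theorem.** The allocators that bystanders cannot influence are exactly the arena allocators, and bystanders can make every allocator imitate one (Theorem 4.1).
- **A sound and complete logic** for portable bugs, in which an address is determined by the past of the requesting thread (Theorems 4.3 and 4.4). Universal quantification over addresses is incomplete (Theorem 6.1).
- **Two limits on any such reduction.** No finite set of allocators serves for all programs (Theorem 6.2), and the bystanders' work can be tower-type in the number of the program's own requests (Theorem 6.3).

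These results have restrictions. The semantics is sequentially consistent and has no deallocation. Programs may compare and hash addresses, but not convert them to integers. The primitives for doing so are our addition, as OCaml does not expose stable addresses. Portability allows bystanders, so it suits libraries better than programs that own their process. Our proofs are not mechanized.

## 2 Key Ideas

We begin with a bug that universal quantification misses (§2.1). We then introduce bystanders (§2.2) and arenas (§2.3), and preview the main result (§2.4).

### 2.1 A Buggy Max-Register

A max-register holds an integer, initially 0. The operation `write v` replaces it by the larger of itself and `v`. The following implementation compares pointers where it should compare their contents.

```ocaml
let create () = Atomic.make (ref 0)
let read t = !(Atomic.get t)
let write t v =
  let n = ref v in
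  let rec loop () =
    let c = Atomic.get t in
    (* Intended test: !c < !n *)
    if addr c < addr n && not (Atomic.compare_and_set t c n)
    then loop () in
  loop ()
```

An allocator places `n` above or below the initial cell without knowing `v`. So one of `write 1` and `write (-1)` misbehaves. Mizzle's rule M-Block, however, quantifies over the address *after* the contents are fixed. Its adversary can sort the cells by content, which makes the code correct.

### 2.2 Bystanders

A client that also runs unrelated allocating threads is still a valid client of a library. Those threads can steer the allocator. Suppose that a failure needs two threads whose identifiers have the same hash. With $q$ hash values, the client creates $q+1$ threads and uses two that collide. Longer patterns call for Ramsey's theorem in place of the pigeonhole principle. We carry out this reasoning once, in the soundness proof, so that certificates never mention bystanders.

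### 2.3 Arenas at a Glance

An arena allocator divides memory into *regions*, each growing upward or downward. When a thread is created or allocates, it may reserve private buffers at the frontiers of regions. A *policy* assigns each request a region, an *anchor* (the event at which the buffer was reserved), a slot in the buffer, and a hash. These choices depend only on the sizes that the thread has requested so far.

A bump allocator has one region and anchors each request at itself. Per-thread heaps anchor every request at the thread's creation. Size classes use one region per size.

Now run the max-register under Mizzle's most general client, which forks one thread per call. The initial cell and the cell `n` are both the first allocation of their thread, and have equal sizes. Every policy therefore puts them in the same region, and `n` has the later anchor. There are two cases:

- If the region grows upward, `write (-1)` followed by `read` returns $-1$.
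- If it grows downward, `write 1` followed by `read` returns $0$.

Both traces are non-linearizable.

### 2.4 Soundness and Completeness

A certificate quantifies over the policy once, at the start. The user can then inspect the policy before choosing arguments and a schedule, as we just did. Theorems 4.3 and 4.4 state that a certificate exists if and only if the bug is portable.

## 3 Syntax and Semantics

We build on MizzleLang, which derives from ZooLang [Allain and Scherer 2026]. As in its mechanization, immutable values are not allocated. We take `Domain.spawn` to be the primitive fork, and `nondet_bool` to be a primitive that neither allocates nor forks.

### 3.1 Syntax

Fix $q\ge1$. A *place* consists of a position in $\mathbb Q^3$, ordered lexicographically, and a hash in $\{1,\dots,q\}$. Places are a new kind of value. The expression $\mathsf{addr}\ \ell$ returns the place of a block, and $\mathsf{self}$ returns that of the current thread. Programs can compare positions, read hashes, and test places for equality. Places are otherwise opaque. A *program* is an expression with no hard-coded locations or places.

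### 3.2 Semantics

Allocating a block of size $m$ is a *request* $m$ by the current thread. Creating a thread is a request $\star$ by the new thread. A configuration logs all requests, starting with the creation of the first thread. The *time* of a request is its index in the log, counted from 0. Each request may receive any place whose position is unused.

A *workload* is a finite sequence of pairs (thread, request), up to renaming of threads, in which each thread's requests spell a *word* in $\star\,\mathbb N^*$. A *layout* of a workload is a linear order on its requests, together with a hash for each. A run has a workload and a layout. Since places are opaque, replacing the places of a run by others with the same layout gives another run.

Fix one of Mizzle's three notions of incorrectness $P$: a thread is stuck, two threads race, or the trace is non-linearizable. In the last case we require that the trace contain no locations or places. A run is *incorrect* if it ends in $P$. The replacement above preserves incorrectness.

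We write $H_n$ for the finite set of workloads with at most $n$ requests and sizes at most $n$, and $H_\infty$ for the set of all workloads. We write $h|T$ for the restriction of $h$ to a set $T$ of threads, and likewise for layouts.

### 3.3 Allocators

An *allocator* $A$ assigns a layout $A(h)$ to each workload $h$. It must be *causal*: if $h_0$ is a prefix of $h$, then $A(h)$ restricts to $A(h_0)$. Thus an allocator sees the entire interleaving of requests, but not the contents of blocks or the parent of a thread. It need not be computable.

A pair $(h,\lambda)$ *occurs* in $A$ if there are a workload $h'$ and a set $T$ of threads with
$$h'|T=h\qquad\text{and}\qquad A(h')|T=\lambda .$$
The threads outside $T$ are the bystanders. A run is *under* $A$ if its workload and layout occur in $A$. Its *load* is the least possible length of $h'$. It is a *solo* run under $A$ if $\lambda=A(h)$.

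**Definition 3.1.** A program has a *portable bug* if it has an incorrect run under every allocator.

Bystanders are ordinary code. A host thread starts the program, and also forks threads that repeatedly choose a size and allocate it. They share no memory with the program, so every $h'$ above is produced by some schedule.

A concrete allocator that can serve $N$ requests determines an allocator on workloads of length at most $N$: keep only the order and the hashes, and put thread identifiers below all blocks. It extends arbitrarily to longer workloads.

*Arenas.* A *policy* $g$ assigns to each word $u$:

- a region $r(u)\in\mathbb Q$;
- an anchor index $\alpha(u)\in\{0,\dots,|u|-1\}$;
- a slot $s(u)\in\mathbb Q$, with $s$ injective;
- a hash.

It also assigns to each region $r$ a direction $d(r)=\pm1$. Suppose that a thread has requested the word $u$ at times $\vec t=(t_0,\dots,t_{|u|-1})$. Its last request receives the place $g(u,\vec t)$, which has the hash of $u$ and the position
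$$\big(r(u),\ \ d(r(u))\cdot t_{\alpha(u)},\ \ s(u)\big).$$
Positions are distinct, because different threads have different anchor times and one thread uses different slots. This defines the *arena allocator* $A_g$. On each $H_n$ it uses finitely many places, so it can be realized there with integer addresses.

An allocator is *stable* if $A(h)|T=A(h|T)$ for all $h$ and $T$. Every run under a stable allocator is a solo run. Arena allocators are stable, since deleting threads changes the remaining times by an increasing map.

## 4 The Program Logic

We give the rules (§4.1) and state the arena theorem (§4.2). From it we derive soundness (§4.3) and completeness (§4.4).

### 4.1 Reasoning Rules

The rules are parameterized by a policy $g$. The assertion $\mathsf{thread}^{u,\vec t}\,\pi\,\vec\kappa\,e$ now also records the thread's word and times. The persistent assertion $\mathsf{header}\,\ell\,n\,m\,p$ also records the block's place $p$. A new persistent assertion $\mathsf{seen}\,\tau$ says that the log has an entry at time $\tau$.

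**A-Block.** For $m=|\vec v|>0$:
$$
\left(\begin{array}{l}
\mathsf{thread}^{u,\vec t}\,\pi\,\vec\kappa\,(\mathsf{block}\ n\ \vec v)\ *\ \mathsf{seen}\,\tau_0\ *\\
\big(\forall \ell,\ \forall\tau>\tau_0.\ \ \mathsf{seen}\,\tau * \mathsf{header}\,\ell\,n\,m\,g(um,\vec t\tau) * \ell\mapsto\vec v\ *\\
\qquad \mathsf{thread}^{um,\vec t\tau}\,\pi\,\vec\kappa\,\ell\ \mathbin{-\!\!*}\ \mathfrak{goal}\big)
\end{array}\right)\vdash\mathfrak{goal}
$$

**A-Fork.**
$$
\left(\begin{array}{l}
\mathsf{thread}^{u,\vec t}\,\pi\,\vec\kappa\,(\mathsf{fork}\ e)\ *\ \mathsf{seen}\,\tau_0\ *\\
\big(\forall \pi',\ \forall\tau>\tau_0.\ \ \mathsf{seen}\,\tau * \mathsf{thread}^{\star,\tau}\,\pi'\,\epsilon\,e * \mathsf{thread}^{u,\vec t}\,\pi\,\vec\kappa\,()\ \mathbin{-\!\!*}\ \mathfrak{goal}\big)
\end{array}\right)\vdash\mathfrak{goal}
$$

M-Alloc changes in the same way as M-Block. The rule for $\mathsf{addr}$ reads the header, $\mathsf{self}$ steps to $g(\star,t_0)$, and comparison and hashing are pure steps. All other rules leave the annotations unchanged.

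No rule owns a global clock, so the rules remain local. Hiding the annotations under existential quantifiers and taking $\tau_0=0$ recovers Mizzle's rules.

A *certificate* for a program $e$ is a derivation, for every policy $g$, of
$$\mathsf{thread}^{\star,0}\,\pi_0\,\epsilon\,e\ *\ \mathsf{seen}\,0\ *\ \mathsf{trace}\,\epsilon\ *\ \mathsf{remaining}(\mathsf{witness}\,P)\ \vdash\ \mathfrak{goal}.$$
Derivations treat $\mathfrak{goal}$ as opaque.

### 4.2 The Arena Theorem

Let $\mathrm{tw}(0)=1$ and $\mathrm{tw}(j+1)=2^{\mathrm{tw}(j)}$. Implicit constants may depend on $q$.

**Theorem 4.1 (Arena theorem).**

1. An allocator is stable if and only if it is an arena allocator.
2. For every allocator $A$ and $n\ge1$ there is a policy $g$ such that, for each $h\in H_n$, the pair $(h,A_g(h))$ occurs in $A$ within a workload of length at most $\mathrm{tw}(O(n))$.
3. For every allocator $A$ there is a policy $g$ such that $(h,A_g(h))$ occurs in $A$ for every $h$.

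We prove this in §5.

**Corollary 4.2.** For a program $e$, the following are equivalent.

1. $e$ has a portable bug.
2. $e$ has an incorrect solo run under every arena allocator.
3. For some finite $n$, $e$ has an incorrect solo run with workload in $H_n$ under every arena allocator.

Given (3), $e$ has an incorrect run of load at most $\mathrm{tw}(O(n))$ under every allocator.

*Proof.* Stability gives (1)⇒(2). Theorem 4.1(2) gives (3)⇒(1) and the bound.

Suppose that (3) fails. Then for each $n$, some arena allocator has no incorrect solo run with workload in $H_n$. The restrictions of these allocators to $H_n$ form an infinite, finitely branching tree. By König's lemma it has an infinite branch, which is a stable allocator with no incorrect solo run. This is an arena allocator by Theorem 4.1(1), so (2) fails. ∎

In particular, every portable bug is witnessed by finitely many runs.

### 4.3 Soundness

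**Theorem 4.3 (Soundness).** If $e$ has a certificate, then $e$ has a portable bug.

*Proof.* Fix $g$, and let $\to_g$ be the step relation in which each request receives the place prescribed by $g$. Following Moine et al. [2026, §4.5], interpret $\mathfrak{goal}$ as the least solution of
$$\mathfrak{goal}=\forall c.\ \mathsf{interp}\,c\mathbin{-\!\!*}\ \mathord{\Rrightarrow}\Big((\mathsf{interp}\,c*\mathsf{remaining}\,\top)\ \lor\ \exists c'.\ \ulcorner c\to_g c'\urcorner*\mathsf{interp}\,c'*\mathfrak{goal}\Big),$$
where $\Rrightarrow$ is the ghost update. Extend $\mathsf{interp}$ in three ways: it asserts that the log follows $g$, its ghost maps store the new annotations, and a monotone counter holds the length of the log. The assertion $\mathsf{seen}\,\tau$ says that this counter exceeds $\tau$.

To validate an allocation or fork rule, unfold $\mathfrak{goal}$ and take the step. Its time $\tau$ is the length of the log, which exceeds $\tau_0$. The thread's annotation agrees with the log, so the place is the one in the rule. Update the ghost state and apply the continuation. The remaining rules leave the log unchanged and are validated as in Mizzle.

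Now allocate the initial ghost state and apply the derivation. Induction on the least fixpoint gives a $\to_g$ run that ends in $P$. This is an incorrect solo run under $A_g$. As $g$ was arbitrary, Corollary 4.2 applies. ∎

### 4.4 Completeness

**Theorem 4.4 (Completeness).** If $e$ has a portable bug, then $e$ has a certificate.

*Proof.* Fix $g$. By Corollary 4.2, $e$ has an incorrect solo run under $A_g$. After replacing its places, we may assume that it is a $\to_g$ run.

Moine et al. [2026, §4.4] follow a run using an assertion $\mathsf{mirror}\,c$, which owns the threads, heap and trace of $c$ up to renaming. Their rules turn $\mathsf{mirror}\,c$ into $\mathsf{mirror}\,c'$ for each step from $c$ to $c'$. For a reachable incorrect $c$, it entails $\mathsf{witness}\,P$.

We add to their renaming a strictly increasing map $\iota$ on the logged times, with $\iota(0)=0$. It acts on thread annotations, and on positions by $(r,dt,s)\mapsto(r,d\,\iota(t),s)$. The invariant also holds $\mathsf{seen}\,\iota(t)$ for the last logged time $t$.

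The action of $\iota$ preserves equality, order and hashes of places. Hence each step that makes no request is matched by its rule. For a request, apply its rule with $\tau_0=\iota(t)$, and set $\iota(t+1)$ to the resulting $\tau$. Then $\iota$ remains increasing, and the new place is the image of the one in the run.

Finally, renaming places changes neither which steps are enabled nor which cells they access, and it fixes a trace that contains no places. So the final assertion entails $\mathsf{witness}\,P$. We conclude with RemainingUpdate and M-Conclude. ∎

## 5 Inside the Arena Theorem

We classify the stable allocators (§5.1), and then find one inside an arbitrary allocator (§5.2). Since $H_k$ is closed under prefixes and under restriction to threads, it makes sense to speak of a stable allocator *on* $H_k$.

### 5.1 Stable Allocators Are Arenas

**Lemma 5.1.** Let $1\le n\le\infty$. A stable allocator $G$ on $H_{3n}$ agrees on $H_n$ with an arena allocator.

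*Proof.* We consider only words whose length and sizes are at most $n$. A *timed thread* is a word $w$ with strictly increasing rational times. Two timed threads are *apart* if they share no time. An *event* is a timed thread with a marked index $i$, and its *kind* is $(w,i)$.

Up to three timed threads that are pairwise apart determine a workload in $H_{3n}$. For distinct events whose threads are equal or apart, write $b\prec b'$ if $G$ puts $b$ below $b'$. By stability, other threads do not affect this. So $\prec$ is transitive on triples whose threads are pairwise equal or apart. It is invariant under increasing changes of time. By causality, it ignores requests made after both events.

*Step 1: anchors.* Fix a word $u$ with index set $J$, and mark its last index. Call two timings $t,t'$ *close* if they are apart and $\max(t_j,t'_j)<\min(t_{j+1},t'_{j+1})$ for all $j$. Choose $d=\pm1$ so that $t\prec t'$ for close timings with $dt_j<dt'_j$ for all $j$.

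For close timings, the comparison depends only on
$$S(t,t')=\{j: dt_j<dt'_j\}.$$
Let $\mathcal U$ be the family of sets for which $t\prec t'$. It contains $J$, and exactly one of each pair of complementary sets.

Let $S,S'\in\mathcal U$ and $S\cap S'\subseteq Q\subseteq S\cup S'$. Working coordinate by coordinate, choose pairwise close timings with $S(t,t')=S$, $S(t',t'')=S'$ and $S(t,t'')=Q$. Transitivity gives $Q\in\mathcal U$. Taking $S'=J$ shows that $\mathcal U$ is upward closed, and taking $Q=S\cap S'$ shows that it is closed under intersection. So $\mathcal U$ is an ultrafilter on a finite set, and is generated by one index $\alpha$. For close timings we obtain
$$t\prec t'\iff dt_\alpha<dt'_\alpha. \tag{1}$$

Now take any kind $(w,i)$, and let $u=w_0\cdots w_i$. In close timings of $w$, all requests beyond index $i$ come after both marked events. So (1) holds for this kind, with the $d$ and $\alpha$ of $u$.

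Next we extend (1) to all timings that are apart. Suppose that $dt_\alpha<dt'_\alpha$. Subdivide the line segment from $t$ to $t'$ finely, and perturb the interior points so that all the points are pairwise apart. Consecutive points are then close, and $d$ times their $\alpha$-th coordinate increases. Transitivity gives $t\prec t'$.

Call $\tau(b)=t_\alpha$ the *anchor time* of an event $b$, and $d$ its direction.

*Step 2: regions.* We claim that for events $b,b'$ on threads that are apart, the comparison depends only on their kinds and on the sign of $\tau(b)-\tau(b')$.

Suppose that $b\prec b'$, and that $c,c'$ have the same kinds and sign. Retime $c$ and $c'$ together by an increasing map, so that:

- $\tau(c)$ is slightly behind $\tau(b)$, in the direction of $b$;
- $\tau(c')$ is slightly ahead of $\tau(b')$, in the direction of $b'$;
- the four threads are pairwise apart.

Step 1 gives $c\prec b\prec b'\prec c'$, which proves the claim.

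We may thus write $(\kappa,\tau)\prec(\kappa',\tau')$ for kinds $\kappa,\kappa'$ and times $\tau\ne\tau'$. This relation is transitive on triples with distinct times. Write $\kappa\le\kappa'$ if it holds for some $\tau,\tau'$. The relation $\le$ is total. It is also transitive: if $\kappa\le\kappa'\le\kappa''$, then for suitable signs
$$(\kappa,\pm1)\prec(\kappa',0)\prec(\kappa'',\pm2).$$
As there are countably many kinds, $\le$ is represented by a map $r$ into $\mathbb Q$.

If $r(\kappa)<r(\kappa')$, then $(\kappa,\tau)\prec(\kappa',\tau')$ always. If $r(\kappa)=r(\kappa')$, both outcomes occur, so there is a sign $\varepsilon$ such that $(\kappa,\tau)\prec(\kappa',\tau')$ exactly when $\varepsilon\tau<\varepsilon\tau'$. Then
$$(\kappa,-\varepsilon)\prec(\kappa',0)\prec(\kappa,\varepsilon),$$
so $\varepsilon$ is the direction of $\kappa$. By symmetry it is also that of $\kappa'$. Thus each region has a single direction.

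The kinds $(w,i)$ and $(w_0\cdots w_i,\,i)$ have the same region. Indeed, time the rest of $w$ after both marked events. By causality and Step 1, both outcomes then occur. So the region, like the anchor, depends only on the word requested so far.

*Step 3: slots.* Events of different threads are now ordered lexicographically by the key $(r,d\tau)$. Let $b,b'$ belong to one thread, and let $b$ have the smaller key. On a new thread, take an event $c$ of the same kind as $b$, anchored slightly ahead of $b$. Its key lies between theirs, so $b\prec c\prec b'$.

It remains to order events of one thread that have equal keys. Enumerate the words with prefixes first. Choose a fresh rational $s(u)$, placed among the slots of the prefixes of $u$ as $G$ orders the one-thread workload $u$. Causality makes this possible. Take the hash of $u$ from the same workload.

Extend the policy to any remaining words, using fresh slots. It agrees with $G$ on every hash and every pair of events in $H_n$. ∎

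### 5.2 Every Allocator Contains a Stable One

Applying Ramsey's theorem to one fixed large workload is not enough. The homogeneous pattern could place a block according to what its thread will request *later*, and would then not be an allocator. We avoid this by committing threads to their futures only after the allocator has answered.

We use the following bound [Erdős and Rado 1952]. If the $k$-subsets of an $R$-set are colored with $\nu$ colors, some $2k$-set is monochromatic, for an $R$ obtained from $\nu+k$ by $O(k)$ exponentiations.

**Lemma 5.2.** For every allocator $A$ and $k\ge1$, there are a stable allocator $G$ on $H_k$ and a workload $h^*$ of length at most $\mathrm{tw}(O(k))$ with the following property. For each $h\in H_k$, some set $T$ satisfies $h^*|T=h$ and $A(h^*)|T=G(h)$.

*Proof.* Let $\nu$ be the number of ways to assign a layout to every member of $H_k$. It is doubly exponential in a polynomial of $k$, so the corresponding $R$ is at most $\mathrm{tw}(O(k))$. Put
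$$K=R(k+2)^R,\qquad C=2(k+2)\cdot R!\,q^R\cdot2^{KR^2}.$$

*Building the workload.* We build $h^*$ in $R$ rounds, and maintain disjoint *groups* of threads. Each round has two parts.

1. **Split.** Divide each group as evenly as possible into $k+2$ groups. For each size $m\le k$, the threads of one of these request $m$. The last group stays idle. Also create a new group of $C^R$ threads.
2. **Prune.** Consult the layout that $A$ has given so far. In each group, keep the threads whose own requests have the most common layout. Then, for every two groups $X,Y$ and request indices $i,j$, shrink the groups until the $i$-th requests of $X$ are all below, or all above, the $j$-th requests of $Y$.

Each shrinking keeps at least half of both groups. Compare the two medians, and keep the lower half of the group with the lower median and the upper half of the other. Discarded threads make no further requests.

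A group corresponds to an *itinerary*: a round of creation, and a size or a pause for each later round so far. So there are at most $K$ groups. Each thread makes at most $R$ requests. A round therefore divides group sizes by at most $C$, and no group becomes empty. The length of $h^*$ is at most $R^2C^R\le\mathrm{tw}(O(k))$. Pruning ensures:

> (†) After any round, the layout so far of a set of threads from distinct groups depends only on those groups.

*Extracting the allocator.* Let $h\in H_k$, and let $S$ be a set of $|h|$ rounds. Assign the requests of $h$, in order, to the rounds in $S$. This gives the threads of $h$ distinct itineraries. Choose one thread from the final group of each itinerary. Then $h^*$ restricts to $h$ on the chosen threads. Let $L(h,S)$ be their layout, which by (†) does not depend on the choice. It has two properties.

- Restricting $L(h,S)$ to a set $T$ of threads gives $L(h|T,S')$, where $S'$ consists of their rounds. This holds because their itineraries are unchanged.
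- Restricting $L(h,S)$ to a nonempty prefix $h_0$ gives $L(h_0,S_0)$, where $S_0$ is the matching initial segment of $S$. Indeed, after round $\max S_0$, the threads chosen for $(h_0,S_0)$ were in the same groups as the corresponding threads chosen for $(h,S)$. Apply (†) and the causality of $A$.

Color each $k$-set $S$ of rounds by the function that sends $h$ to $L(h,S_h)$, where $S_h$ consists of the first $|h|$ elements of $S$. Take a monochromatic $2k$-set, and let $Z$ be its first half. Each subset of $Z$ is an initial segment of a $k$-subset of the monochromatic set. So $L(h,S)$ is the same for all $S\subseteq Z$ of size $|h|$. Call it $G(h)$. The two properties say that $G$ is stable and causal. ∎

*Proof of Theorem 4.1.* Arena allocators are stable, and the converse is Lemma 5.1 with $n=\infty$. For part (2), apply Lemma 5.2 with $k=3n$, and then Lemma 5.1.

For part (3), consider the restrictions of arena allocators to $H_n$ all of whose pairs occur in $A$. By part (2), they form an infinite, finitely branching tree. An infinite branch is a stable allocator, and so an arena allocator by part (1). ∎

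## 6 Case Studies

We return to the max-register (§6.1). We then study how many policies a certificate must distinguish (§6.2), and how much bystander work it hides (§6.3).

### 6.1 Universal Quantification Is Incomplete

Call the rules *demonic* if allocation and fork quantify universally over the new place instead of using a policy. Let $e$ be the most general client of the max-register, with a generator that chooses among `read`, `write 1` and `write (-1)`.

**Theorem 6.1.** The program $e$ has a portable non-linearizability bug that has no derivation from the demonic rules.

*Proof.* Portability follows from the two cases of §2.3 and Corollary 4.2.

Consider the step relation that gives position $(v,t,0)$ to a cell created at time $t$ with integer content $v$, and position $(0,t,0)$ to any other request at time $t$. Interpret $\mathfrak{goal}$ with this relation. The demonic rules are valid, because their continuations accept any fresh place. As in Theorem 4.3, a derivation would give a non-linearizable run of this relation.

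But all of its runs are linearizable. Take the abstract state to be the content of the cell that `t` points to. A successful CAS installs a cell at a higher position, whose content is therefore at least the current state. We linearize the write there. A write that stops because its address test failed has loaded a cell whose content is at least `v`. We linearize it at that load. A read linearizes at its load of `t`. ∎

### 6.2 How Many Policies Matter

Suppose that initialization always makes the same $k$ allocations and each call makes at most one, of a fixed size. Suppose also that the library neither forks nor uses $\mathsf{self}$, and that the generator makes no requests. Under the most general client, the blocks of all calls have the same word, and their anchors come after initialization. So they all fall in one of the $k+1$ gaps determined by the initial blocks.

The policy then matters only through the initial layout, this gap, a hash, a direction, and one of two anchors. That gives at most $4(k+1)!\,q^{k+1}$ cases, however many calls the bug needs. For general programs, in contrast, every finite behavior of an arena allocator can matter.

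**Theorem 6.2.** For every policy $g$ and finite $n$, some program has no stuck run under $A_g$, but has one under every arena allocator that differs from $A_g$ on $H_n$. Consequently, for every finite set of allocators, some program gets stuck under all of them without having a portable stuckness bug.

*Proof.* The program chooses $h\in H_n$ nondeterministically. It forks threads that perform $h$, taking turns through a shared counter and recording their places in a table. The first thread allocates the counter and the table beforehand. Finally, it asserts that the recorded layout is $A_g(h)$. By stability, the recorded layout under any $A_{g'}$ is $A_{g'}(h)$. This proves the first claim.

Given finitely many allocators, take an arena allocator inside each by Theorem 4.1(3). There are infinitely many arena allocators, since slots can order one thread's blocks arbitrarily. Choose $A_g$ different from those taken, choose $n$ large enough to show every difference, and apply the first claim. ∎

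### 6.3 How Much Bystander Work Is Needed

The tower in Corollary 4.2 cannot be replaced by an elementary function.

**Theorem 6.3.** For each $j\ge1$, there is a program that has a stuck solo run with workload in $H_{O(j^3)}$ under every arena allocator, while under some allocator all of its stuck runs have load greater than $\mathrm{tw}(j)$.

The allocator will color each thread according to the times of its requests. We adapt the stepping-up construction of Erdős, Hajnal and Rado [1965]. The obstacle is that different threads never share a time, whereas that construction reasons about overlapping tuples.

*The coloring.* Let $\delta(x,y)$ be the index of the highest bit in which the natural numbers $x$ and $y$ differ, and let $\delta(x,x)=-1$. For $x\le y\le z$,
$$\delta(x,z)=\max(\delta(x,y),\delta(y,z)), \tag{2}$$
and the two terms differ when $x<y<z$.

A *$j$-tuple* is a strictly increasing sequence of $m=4j+2$ natural numbers below $\mathrm{tw}(j)$. There are no $0$-tuples. For a $j$-tuple $x$, put $\delta_i=\delta(x_i,x_{i+1})$. Call $x$ *ascending* or *descending* if the $\delta_i$ strictly increase or strictly decrease. In these two cases, respectively, define a $(j-1)$-tuple by
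$$x'=(\delta_{i-1})_{3\le i\le m-2}\qquad\text{or}\qquad x'=(\mathrm{tw}(j-1)-1-\delta_i)_{3\le i\le m-2}.$$
The color $\chi_j(x)$ is a nonempty string of at most $j$ bits. Its first bit says whether $\delta_1<\delta_2$. If $x$ is ascending or descending, this bit is followed by $\chi_{j-1}(x')$.

*The pattern.* Let $F$ be a family of $m$-element sets of linearly ordered *phases*. A *realization* of $F$ assigns to each set a $j$-tuple indexed by it. We require that, across all the tuples, entries at earlier phases are at most entries at later phases.

**Lemma 6.4.** For each $j\ge0$, there is a family $F_j$ of $O(j^2+1)$ sets that has no realization in which all tuples have the same color.

*Proof.* Let $F_0$ consist of one pair. It has no realization at all. For $j\ge1$, the family $F_j$ has two parts, on separate ranges of phases.

- The *gadget* uses the phases $1,\dots,3m$, followed by a set $Z$ of $m-3$ phases. It contains $W=\{2,5,\dots,3m-1\}$. For $i=3,6,\dots,3m-3$, it also contains $\{1,i,i+1\}\cup Z$ and $\{i,i+1,3m\}\cup Z$.
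- The *lift* is $F_{j-1}$ with two new first phases and two new last phases added to every set.

This adds $2m-1$ sets, which gives the size bound. Suppose that a realization is monochromatic.

First assume that the common first bit says $\delta_1<\delta_2$. Let $o$ be the largest entry at phase 1, and put $\mu(y)=\delta(o,y)$. By (2), $\mu$ is nondecreasing for $y\ge o$. The tuple $x$ of $\{1,i,i+1\}\cup Z$ has $x_1\le o\le x_2$, so
$$\mu(x_2)\le\delta(x_1,x_2)<\delta(x_2,x_3)\le\mu(x_3).$$
Any two consecutive entries $w,w'$ of the tuple of $W$ enclose such a pair $x_2,x_3$. Hence $\mu(w)<\mu(w')$, and (2) gives $\delta(w,w')=\mu(w')$. So the tuple of $W$ is ascending. Since colors agree, all tuples are ascending.

Now let $o'$ be the largest entry at the first phase of the lift. A tuple $x$ of the lift has $x_1\le o'\le x_2$. As $x$ is ascending, (2) gives $\delta_{i-1}=\delta(o',x_i)$ for $i\ge3$. Thus all the derived tuples $x'$ arise from the inner entries by one nondecreasing map. They form a monochromatic realization of $F_{j-1}$, which is a contradiction.

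If instead $\delta_1>\delta_2$, let $o$ be the smallest entry at phase $3m$, and put $\mu(y)=\delta(y,o)$. The tuple of $\{i,i+1,3m\}\cup Z$ gives
$$\mu(x_2)\le\delta(x_2,x_3)<\delta(x_1,x_2)\le\mu(x_1).$$
So $\mu$ strictly decreases along the tuple of $W$, and $\delta(w,w')=\mu(w)$. All tuples are therefore descending. Let $o'$ be the smallest entry at the last phase of the lift. Its tuples satisfy $\delta_i=\delta(x_i,o')$ for $i\le m-2$. The derived tuples again form a monochromatic realization of $F_{j-1}$, a contradiction. ∎

*Proof of Theorem 6.3.* The program forks one worker for each set in $F_j$. A shared counter takes the workers through the phases in order, and each allocates one cell in each phase of its set. Every worker then allocates $j+1$ more cells. It compares them with its first cell, and so obtains $j+1$ bits. The program gets stuck exactly when all workers finish with the same bits. It makes $O(j^3)$ requests, of size $O(j^2)$.

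All workers have the same word. Under an arena allocator, stability gives them the same bits, so the program can get stuck.

Encode colors injectively in $j+1$ bits. Consider the allocator that puts each request above all earlier ones, with one exception. If the times $x$ of a thread's first $m$ allocations are below $\mathrm{tw}(j)$, then each of its next $j+1$ allocations goes to the top or the bottom, according to the corresponding bit in the code of $\chi_j(x)$. This allocator is causal.

In a run of load at most $\mathrm{tw}(j)$, the workers' times form a realization of $F_j$, and their bits encode its colors. By Lemma 6.4 the bits are not all equal, so the run is not stuck. ∎

## 7 Related Work

*Under-approximate logics.* Mizzle [Moine et al. 2026] is the closest work. We reuse its rule format, its model of $\mathfrak{goal}$ and its mirror invariant. Its completeness theorem holds up to renaming, for a language that cannot order addresses. CISL and CASL [Raad et al. 2022, 2023] address thread-modular bug detection. We know of no earlier completeness theorem for bugs that occur under every allocator.

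*Bugs in unknown environments.* Angelic verification [Das et al. 2015], robust reachability [Girol et al. 2021] and manifest errors [Le et al. 2022] each single out failures that the environment cannot excuse. Portability follows this idea, with a reactive environment that sees only part of the execution. Theorem 6.1 reflects a familiar weakness of step-by-step proofs of $\forall\exists$ statements, which Beutner and Finkbeiner [2022] repair with prophecy variables. A policy acts as a prophecy. One could instead prophesy the entire allocator, but every allocation rule would then depend on the global workload, and the user would have to construct the bystanders.

*Reasoning about allocators.* Hansen, Larsen and Askarov [2025] characterize memory safety through a form of allocator independence. Heap layout manipulation [Heelan et al. 2018] uses extra allocations to steer a given allocator toward a given layout. Theorem 4.1 identifies layouts that can be forced whatever the allocator.

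*Ramsey arguments.* Reducing identifiers to their relative order is classical [Moran et al. 1985; Naor and Stockmeyer 1995], as is the use of cloned processes [Fich et al. 1998]. Leeb's theorem finds a lexicographic order inside any order on the $k$-subsets of a large set, and Reiher et al. [2020] give tower bounds for it.

Step 1 of Lemma 5.1 is a variant, for disjoint tuples, of the rational domination lemma of Bojańczyk et al. [2019]. We prove it by the ultrafilter argument for Arrow's theorem [Kirman and Sondermann 1972]. These results concern an order that is given in advance. The arena theorem handles an order produced online, and its canonical order must be producible online too. Basu et al. [2026] also adapt stepping-up to sparse ordered hypergraphs, in their study of Steiner systems.

## 8 Discussion and Future Work

Theorem 4.1(3) also says something about correctness. If some allocator keeps a library correct for all clients, bystanders included, then a single arena allocator does too. In our model, a library can therefore rely on no more about the order and hashes of addresses than some arena allocator provides.

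*Practical bounds.* Theorem 6.3 shows that a portable bug may be out of reach on a real machine. Its program and allocator are contrived. It would be useful to find conditions under which polynomially many bystander requests suffice.

*Richer memory models.* Deallocation lets one thread act on another's blocks, so a bystander can no longer imitate a thread in isolation. Integer casts expose distances, which layouts do not record. Our proofs cover neither feature. We also leave the Rocq mechanization to future work.
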